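\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\title{Fair Correlation Clustering by Moving the Surplus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair correlation clustering asks for a partition of a complete signed graph with colored nodes that has few disagreements and the same color proportions in every cluster. Ahmadi, Galhotra, Saha and Schwartz gave an $\mathcal{O}(p^2)$-approximation for red and blue nodes in ratio $1:p$. We give a short proof of their theorem. The algorithm clusters the graph while ignoring colors, and then moves surplus blue nodes, arbitrarily, to the clusters that lack them. The analysis rests on two counting inequalities and needs no matching and no case distinction.

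The same inequalities give two further results. For any number of colors and any proportions, we obtain an approximation ratio that is an absolute constant. We also recover the guarantees that Ahmadi et al.\ proved when the proportions may vary between lower and upper bounds.
\end{abstract}

\section{Introduction}
When a clustering is used to make decisions about people, it matters who ends up in each cluster. Chierichetti, Kumar, Lattanzi and Vassilvitskii~\cite{fairlets} modeled protected groups as colors and asked for the colors to be balanced within clusters. Their method first packs the points into small balanced sets, called fairlets, and then clusters the fairlets.

Ahmadi, Galhotra, Saha and Schwartz~\cite{agss} carried this method over to correlation clustering, where each pair of nodes is labeled similar or dissimilar and the clustering should contradict few labels. Their main theorem is an $\mathcal{O}(p^2)$-approximation for two colors in ratio $1:p$. Its proof attaches $p$ blue nodes to each red node by a minimum-weight $b$-matching, bounds the weight of this matching, and clusters the red nodes. It then divides the disagreements into six cases and charges each to the matching or to the red clustering.

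We show that the matching and the charging can both be dropped. Any good clustering, fair or not, is close to the optimal fair clustering, because both are close to the input labels. Its clusters are therefore nearly fair on average, so it is cheap to correct their color counts, whichever nodes we choose to move.

\subsection{Contributions \& Roadmap}
Throughout, $G$ is a complete unweighted graph with edges labeled positive or negative, and $\OPT$ is the least number of disagreements of a clustering that meets the fairness constraint in question. As in~\cite{agss}, we call an $\alpha$-approximation algorithm for correlation clustering \emph{without} fairness constraints. One may take $\alpha=4$: Charikar, Guruswami and Wirth~\cite{cgw} give a deterministic polynomial-time algorithm that makes at most four times the minimum number of disagreements on any such graph. This is the only outside result needed for Theorems~\ref{thm:main}--\ref{thm:multi}.

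Section~\ref{sec:main} proves the main theorem of~\cite{agss} in the following form.
\begin{theorem}\label{thm:main}
Let the nodes of $G$ be red and blue in ratio $1:p$, for an integer $p\ge1$. In polynomial time one can find a clustering in which every cluster has ratio $1:p$ and the number of disagreements is at most
\[
\bigl(\alpha+p(p+2)(\alpha+1)\bigr)\cdot\OPT=\mathcal{O}(p^2)\cdot\OPT .
\]
\end{theorem}
The whole proof consists of the two lemmas in Section~\ref{sec:prelim}, Algorithm~\ref{alg:two}, and one paragraph of analysis. For $p\ge2$ and $\alpha\le 8$, the ratio is no larger than the explicit ratio $(p^2+2p)\alpha+4p^2$ of~\cite{agss}. For $p=1$ that paper has $3\alpha+4$, which we improve as a warm-up in Section~\ref{sec:warmup}.
\begin{theorem}\label{thm:equal}
For $p=1$, the bound in Theorem~\ref{thm:main} can be lowered to $(3\alpha+2)\cdot\OPT$.
\end{theorem}

Section~\ref{sec:multi} adds one rounding step, which removes the dependence on $p$ and allows any number of colors.
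\begin{theorem}\label{thm:multi}
Let each node of $G$ have one of $k$ colors, in arbitrary proportions. In polynomial time one can find a clustering in which every cluster has the same color proportions as $G$ and the number of disagreements is at most $(6\alpha+5)\cdot\OPT$.
\end{theorem}
Earlier ratios are $\mathcal{O}(k^2\max_j p_j^2)$ for proportions $1:p_2:\dots:p_k$~\cite[Theorem~3]{agss} and $\mathcal{O}(k^{3.81})$ for arbitrary proportions~\cite{aaai}. We know of no earlier constant ratio for unbounded $k$.

Section~\ref{sec:range} treats lower and upper bounds on the proportions.
\begin{theorem}\label{thm:range}
Let each node of $G$ have one of $k\ge2$ colors, and let $1\le p_j\le q_j$ be integers for $2\le j\le k$. Call a set fair if, for each $j\ge 2$, it has between $p_j$ and $q_j$ times as many nodes of color $j$ as of color $1$. Put $Q=q_2+\dots+q_k$. If the set of all nodes is fair, then in polynomial time one can find a partition into fair clusters with at most $\bigl(\alpha+Q(Q+2)(\alpha+1)\bigr)\cdot\OPT$ disagreements.
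\end{theorem}
For two colors this gives Theorem~4 of~\cite{agss}. In general it gives the ratio $\mathcal{O}(k^2\max_j q_j^2)$ derived in the proof of their Theorem~5. (The printed statement of that theorem omits the factor $k^2$, which appears in their Section~5.3 and their appendix. We claim a bound without it only when all $p_j=q_j$, by Theorem~\ref{thm:multi}.) We do not revisit their hardness result or their experiments.

\section{Related Work}
Correlation clustering is due to Bansal, Blum and Chawla~\cite{bbc}. Its fair version was introduced in~\cite{agss} and, concurrently, by Ahmadian, Epasto, Kumar and Mahdian~\cite{aekm}. The latter paper finds fairlets through a median problem in the Hamming metric on neighborhoods, and then solves a weighted instance on the fairlets. Ahmadian and Negahbani~\cite{an} later studied relaxed fairness with overlapping groups.

The closest work to ours is that of Chakraborty, Chatterjee, Das, Nguyen and Nobahari~\cite{colt} on finding a fair clustering nearest to a given one. For two colors they solve this problem exactly for ratio $1:1$, within a factor $17$ for ratio $1:p$, and within $33$ in general. Chakraborty, Chatterjee, Das and Nguyen~\cite{aaai} obtain $\mathcal{O}(k^{3.81})$ for $k$ colors and transfer the guarantee to correlation clustering; see also Chatterjee's thesis~\cite{thesis}. These results already give a ratio independent of $p$ for two colors. For unequal proportions, their algorithms first make the color counts divisible by a cut-and-merge procedure, then correct the proportions, and require a separate approximation guarantee for each stage.

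We take from~\cite{colt,aaai} the plan of clustering first and repairing afterwards, its justification by the triangle inequality, and the transfer of surpluses to deficits. Our contribution is a repair in one stage, whose cost is bounded by comparing each node's current cluster with its optimal cluster.

Three smaller ideas are also borrowed. Trying each color as the one held fixed appears in~\cite{agss} and in B\"ohm et al.~\cite{bohm}. The rounding in Section~\ref{sec:multi} is classical systematic sampling~\cite{madow}. Section~\ref{sec:range} splits optimal clusters into stars, as in~\cite{fairlets,agss}.

\section{Preliminaries}\label{sec:prelim}
A clustering is a partition of the node set $V$, where $|V|=n$. Its \emph{disagreements} are the negative edges inside clusters and the positive edges between clusters, and its $\cost$ is their number. A cluster is \emph{fair} if it meets the color constraint under discussion, and a clustering is fair if all its clusters are. We write $\sd$ for symmetric difference.

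Each algorithm starts from the clustering $\D=\{D_1,\dots,D_m\}$ returned by the unconstrained $\alpha$-approximation. Dropping a constraint cannot raise the optimum, so $\cost(\D)\le\alpha\cdot\OPT$. For the analysis, fix an optimal fair clustering $\F^*$. Let $D(v)$ and $F^*(v)$ be the clusters of $\D$ and $\F^*$ that contain $v$, and put
\[
e(v)=|D(v)\sd F^*(v)| .
\]
Thus $e(v)$ insertions and deletions turn the cluster of $v$ into a fair set. The first lemma bounds these numbers in total, and the second bounds the cost of editing clusters.

\begin{lemma}\label{lem:close}
$\sum_{v\in V}e(v)\le 2(\alpha+1)\cdot\OPT$.
\end{lemma}
\begin{proof}
The sum counts, once from each end, the edges that lie inside a cluster in exactly one of $\D$ and $\F^*$. Whatever its label, such an edge is a disagreement of $\D$ or of $\F^*$.
\end{proof}

\begin{lemma}\label{lem:edit}
If $\F=(F_1,\dots,F_m)$ partitions $V$, with empty parts allowed, then
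\[
\cost(\F)\le\alpha\cdot\OPT+\frac12\sum_{i=1}^m\bigl(|D_i|+|F_i|\bigr)\,|D_i\sd F_i| .
\]
\end{lemma}
\begin{proof}
A disagreement of $\F$ that is not a disagreement of $\D$ is, for some $i$, a pair contained in exactly one of $D_i$ and $F_i$. Put $x=|D_i\setminus F_i|$, $y=|F_i\setminus D_i|$ and $z=|D_i\cap F_i|$. The number of such pairs is $xz+\binom x2+yz+\binom y2\le\frac12(2z+x+y)(x+y)$.
\end{proof}

\section{Warmup: 2 Colors with Ratio 1:1}\label{sec:warmup}
Let $D_i$ have $r_i$ red and $b_i$ blue nodes. Algorithm~\ref{alg:two} leaves the red nodes in place and corrects the blue counts. We state it for every $p$, since Section~\ref{sec:main} uses it unchanged.

\begin{algorithm}[ht]
\caption{Moving the surplus, for ratio $1:p$}\label{alg:two}
\begin{algorithmic}[1]
\STATE Compute $\D=\{D_1,\dots,D_m\}$, ignoring colors.
\STATE From each $D_i$ with $b_i>pr_i$, remove any $b_i-pr_i$ blue nodes.
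\STATE To each $D_i$ with $b_i<pr_i$, hand out any $pr_i-b_i$ of the removed nodes.
\RETURN the resulting sets $\F=(F_1,\dots,F_m)$; the nonempty ones are the clusters.
\end{algorithmic}
\end{algorithm}

Since $\sum_i(b_i-pr_i)=0$, line 3 uses exactly the nodes removed in line 2. Each $F_i$ has $r_i$ red and $pr_i$ blue nodes, so the output is fair. Lines 2 and 3 take time $\mathcal{O}(n)$.

\subsection{Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Let $\F$ be the output for $p=1$, and let $\F'$ be the output for the same $\D$ with the roles of the colors exchanged. We return the cheaper one. Put $\delta_i=|b_i-r_i|$. Then $|D_i\sd F_i|=|D_i\sd F'_i|=\delta_i$ and $|F_i|+|F_i'|=2r_i+2b_i=2|D_i|$. Making $D_i$ fair takes at least $\delta_i$ insertions and deletions, so $\delta_i\le e(v)$ for every $v\in D_i$. By Lemmas~\ref{lem:edit} and~\ref{lem:close},
\[
\frac{\cost(\F)+\cost(\F')}{2}\le\alpha\cdot\OPT+\sum_i|D_i|\,\delta_i\le\alpha\cdot\OPT+\sum_v e(v)\le(3\alpha+2)\cdot\OPT .\qedhere
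\]
\end{proof}

\section{Generalization}
We now treat the ratio $1:p$, then several colors, and then ranges of ratios. The three proofs are independent of one another.

\subsection{2 Colors with Ratio 1:p}\label{sec:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:two} and put $\delta_i=|b_i-pr_i|$. Then $|D_i\sd F_i|=\delta_i$ and $|F_i|=(p+1)r_i\le(p+1)|D_i|$. The quantity $\#\text{blue}-p\cdot\#\text{red}$ is zero on the fair set $F^*(v)$, and it changes by at most $p$ when one node is inserted or deleted. Hence $\delta_i\le p\,e(v)$ for every $v\in D_i$. By Lemmas~\ref{lem:edit} and~\ref{lem:close},
\[
\cost(\F)-\alpha\cdot\OPT\le\frac{p+2}{2}\sum_i|D_i|\,\delta_i\le\frac{p(p+2)}{2}\sum_v e(v)\le p(p+2)(\alpha+1)\cdot\OPT .\qedhere
\]
\end{proof}

\subsection{Multiple Colors}\label{sec:multi}
Both factors of $p$ above come from letting the red nodes alone decide the size of $F_i$. We avoid them by keeping $|F_i|$ close to $|D_i|$.

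Let $V_1,\dots,V_k$ be the color classes. Put $T=\gcd(|V_1|,\dots,|V_k|)$, $p_j=|V_j|/T$ and $f=\sum_jp_j$, so that $n=Tf$. Since $\gcd(p_1,\dots,p_k)=1$, a nonempty set is fair exactly when its color counts are $(tp_1,\dots,tp_k)$ for an integer $t\ge1$.

\begin{algorithm}[ht]
\caption{Moving the surplus, for multiple colors}\label{alg:multi}
\begin{algorithmic}[1]
\STATE Compute $\D$, and number the nodes $1,\dots,n$ so that each $D_i$ is an interval.
\FOR{$\theta=0,\dots,f-1$}
\STATE Let $t_i$ count the nodes of $D_i$ whose number is congruent to $\theta$ modulo $f$.
\STATE For all $i$ and $j$, remove from $D_i$ any nodes of color $j$ in excess of $t_ip_j$.
\STATE Hand out the removed nodes so that the $i$th set, now called $F_i$, has $t_ip_j$ nodes of each color $j$.
\ENDFOR
\RETURN the cheapest of the $f$ clusterings $\F=(F_1,\dots,F_m)$ built from $\D$ in this way.
\end{algorithmic}
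\end{algorithm}

For every $\theta$ we have $\sum_it_i=T$, so $\sum_it_ip_j=|V_j|$. Thus line 5 of Algorithm~\ref{alg:multi} uses exactly the removed nodes, and $\F$ is fair. The running time is polynomial because $f\le n$.

\begin{lemma}\label{lem:round}
If $\theta$ is uniformly random, then for every $i$ and every $v\in D_i$,
\[
\E\bigl[(|D_i|+|F_i|)\,|D_i\sd F_i|\bigr]\le5\,|D_i|\,e(v).
\]
\end{lemma}
\begin{proof}
Write $d=|D_i|$, $g=|F_i|=t_if$ and $s=|F^*(v)|=t^*f$, where $t^*\ge1$ is an integer. Each node of $D_i$ is counted in $t_i$ with probability $1/f$, so $\E[g]=d$. As $D_i$ is an interval, $t_i$ is $\lfloor d/f\rfloor$ or $\lceil d/f\rceil$. No set both loses and gains nodes of the same color, and $F^*(v)$ has $t^*p_j$ nodes of color $j$. Therefore
\[
|D_i\sd F_i|=\sum_j\bigl||D_i\cap V_j|-t_ip_j\bigr|\le\sum_j\bigl||D_i\cap V_j|-t^*p_j\bigr|+|t_i-t^*|f\le e(v)+|g-s| .
\]
We have $\E[(d+g)\,e(v)]=2d\,e(v)$ and $|d-s|\le e(v)$, so it suffices to show $\E[(d+g)|g-s|]\le3d\,|d-s|$.

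\textbf{Case 1:} $d\ge s$. Then $t_i\ge t^*$ and $d\ge f$, so $s\le g\le d+f\le2d$. The expectation is at most $3d\,\E[g-s]=3d(d-s)$.

\textbf{Case 2:} $d<s$. Then $t_i\le t^*$, so $g\le s$. The function $(d+g)(s-g)$ is concave in $g$, so by Jensen's inequality its expectation is at most $2d(s-d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Averaging Lemma~\ref{lem:round} over $v\in D_i$ bounds its left side by $5\sum_{v\in D_i}e(v)$. By Lemmas~\ref{lem:edit} and~\ref{lem:close},
\[
\E[\cost(\F)]\le\alpha\cdot\OPT+\frac52\sum_ve(v)\le(6\alpha+5)\cdot\OPT .
\]
The best $\theta$ does at least as well as a random one.
\end{proof}

\noindent\textbf{Note:} The proof uses nothing about $\D$ except $\cost(\D)\le\alpha\cdot\OPT$. Given any clustering $\D$, label an edge positive exactly when it lies inside a cluster of $\D$. The proof then applies with $\alpha=0$. So Algorithm~\ref{alg:multi} is also a $5$-approximation for the closest fair clustering problem of~\cite{colt,aaai}, for any number of colors.

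\subsection{Avoiding Over-representation}\label{sec:range}
When the ratios may vary, a cluster that is already fair may have to gain or lose nodes, and it matters which cluster this is. We make the choice by a minimum-cost flow.

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Call color $1$ red, and let $D_i$ have $r_i$ red nodes. Among the fair partitions $(F_1,\dots,F_m)$ in which each $F_i$ has the same red nodes as $D_i$, return one that minimizes
\[
W=\sum_i|D_i|\,|D_i\sd F_i| .
\]
A node of $D_i$ placed in $F_\ell$ contributes $0$ to $W$ if $\ell=i$, and $|D_i|+|D_\ell|$ otherwise. In both cases it contributes $|D_i\sd D_\ell|$. The only constraints are that $F_\ell$ receives between $p_jr_\ell$ and $q_jr_\ell$ nodes of each color $j\ge2$. This is a minimum-cost flow problem with integer bounds, so an optimal integral solution can be found in polynomial time.

We exhibit a feasible solution with small $W$. Every cluster of $\F^*$ contains a red node. Within each such cluster, share the nodes of each color $j\ge2$ among the red nodes as evenly as possible, and let $\pi(u)$ be the red node that receives $u$. Since $p_j$ and $q_j$ are integers, each red node receives between $p_j$ and $q_j$ nodes of color $j$. Placing every non-red node $u$ with $\pi(u)$ is therefore feasible. As $F^*(u)=F^*(\pi(u))$, the node $u$ contributes
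\[
|D(u)\sd D(\pi(u))|\le e(u)+e(\pi(u)).
\]
Every node lies in at most $Q$ of the pairs $\{u,\pi(u)\}$, so the minimum satisfies $W\le Q\sum_ve(v)$. Finally, the output has $|F_i|\le(Q+1)r_i\le(Q+1)|D_i|$. By Lemmas~\ref{lem:edit} and~\ref{lem:close},
\[
\cost(\F)-\alpha\cdot\OPT\le\frac{Q+2}{2}\,W\le Q(Q+2)(\alpha+1)\cdot\OPT .\qedhere
\]
\end{proof}

\section{Conclusions}
The $\mathcal{O}(p^2)$-approximation of Ahmadi et al.\ follows from two counts: one shows that a good clustering is nearly fair, and the other bounds the cost of correcting it. With the cluster sizes chosen by systematic sampling, the same counts give the ratio $6\alpha+5$ for all exact proportions. For lower and upper bounds our ratio still depends on $Q$, and we leave open whether an absolute constant is possible there.

\end{document}
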